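# Conditioning of the Schur complement matrix in convex quadratic SDP without strict complementarity or nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Schur complement matrix $M_\nu$ on the central path of a convex quadratic semidefinite program (QSDP) that is primal and dual strictly feasible and has independent constraints. Toh, Tütüncü, and Todd proved that $M_\nu$ and $M_\nu^{-1}$ stay bounded under strict complementarity, primal nondegeneracy, and a definiteness condition on the quadratic term. We replace these hypotheses by necessary and sufficient conditions. The inverse is bounded if and only if the strict Robinson constraint qualification holds at the limit of the path. In that case $M_\nu$ is bounded if and only if the dual critical directions span the multiplier space. Under this qualification, or a weaker subspace condition, we also determine the limit of every eigenvalue up to factors linear in the rank defect $t$ of strict complementarity. The estimates are exact for $t=0$, and their order in $t$ is optimal. The boundedness criteria extend to infeasible iterates in a wide neighborhood of the path. Finally, for the quadratic term $\frac12X\bullet(UXU)$ with Nesterov-Todd scaling, we give a positive definite preconditioner with logarithmically many Kronecker terms that brings the condition number below $3.1$ at any interior iterate.

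**Keywords:** quadratic semidefinite programming, central path, Schur complement, strict complementarity, preconditioning

**AMS subject classification:** 90C22, 90C31, 90C51, 65F08, 65F35

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric $n\times n$ matrices with the trace inner product $\bullet$. We are concerned with the problem

$$
(QSDP)\qquad \min_X\ \Big\{\tfrac12X\bullet\mathcal Q(X)+C\bullet X\ :\ \mathcal A(X)=b,\ X\succeq0\Big\}, \tag{1}
$$

in which $\mathcal Q:\mathcal S^n\to\mathcal S^n$ is self-adjoint and positive semidefinite and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear. Its dual is

$$
(QSDD)\qquad \max_{Z,y,S}\ \Big\{-\tfrac12Z\bullet\mathcal Q(Z)+b^Ty\ :\ \mathcal A^Ty-\mathcal Q(Z)+S=C,\ S\succeq0\Big\}. \tag{2}
$$

**Throughout, $\mathcal A$ is surjective and both problems are strictly feasible.**

A path-following method obtains its search direction from an $m\times m$ Schur complement system. When a Krylov method is used for this system, its cost depends on the spectrum of the coefficient matrix. Let $M_\nu$ be this matrix at the central point with parameter $\nu$, and let $(X_*,y_*,S_*)$ be the limit of the central path. Toh, Tütüncü, and Todd [17, Theorem 4.1] showed that $\|M_\nu\|$ and $\|M_\nu^{-1}\|$ are bounded as $\nu\downarrow0$ under three hypotheses:

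- the defect $t=n-\operatorname{rank}X_*-\operatorname{rank}S_*$ is zero (strict complementarity);
- $X_*$ is primal nondegenerate;
- $\mathcal Q$ is positive definite on the tangent space at $X_*$ to the matrices of the same rank.

In this paper we determine exactly when their conclusion holds. We attach to the limit point two explicit convex cones $\mathcal K_0\subseteq\mathcal K\subseteq\mathbb R^m$ and prove that

$$
\begin{aligned}
\|M_\nu^{-1}\|\text{ is bounded}&\iff\mathcal K_0=\{0\},\\
\|M_\nu\|+\|M_\nu^{-1}\|\text{ is bounded}&\iff\mathcal K_0=\{0\}\text{ and }\operatorname{span}\mathcal K=\mathbb R^m .
\end{aligned}
$$

The condition $\mathcal K_0=\{0\}$ is the strict Robinson constraint qualification (SRCQ), which is weaker than primal nondegeneracy. If $\mathcal Q$ is positive definite and $b\ne0$, then SRCQ alone is equivalent to a bounded condition number.

These equivalences come from a quantitative theorem. Whenever $\mathcal K_0$ is a subspace, the quadratic form of $M_\nu$ lies in the limit between $\psi/\max\{1,2t\}$ and $(1+8t)\psi$, where $\psi$ is defined from the data and the limit point alone. The proof in [17] splits the eigenvalues of the scaling matrix into two clusters, which is not possible when $t>0$. We use instead an inequality that bounds the relevant rescaled deviations of the path by $t$, whatever the rates of the individual eigenvalues.

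Section 2 reviews examples and earlier work, and Section 3 collects facts about the central path. Section 4 contains the main results, their extension to iterates off the path, and examples showing their sharpness. Section 5 constructs a preconditioner for $\mathcal Q(X)=UXU$ that works whether or not the two conditions hold.

We use the following notation. The symmetrized Kronecker product is $(U\circledast V)(G)=(UGV^T+VGU^T)/2$. We put $\langle Z,Z'\rangle_{\mathcal Q}=Z\bullet\mathcal Q(Z')$. The associated seminorm $\|\cdot\|_{\mathcal Q}$ is a norm on the range of $\mathcal Q$, and $\Pi$ denotes the orthogonal projection onto that range. The symbols $\|\cdot\|$, $\|\cdot\|_F$, and $\kappa$ denote the 2-norm, the Frobenius norm, and the condition number. Eigenvalues $\lambda_i$ are numbered in increasing order. "Bounded" refers to $\nu\downarrow0$, and terms involving empty blocks are zero.

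## 2 Examples and existing work

The standard example of (1) is the nearest correlation matrix problem, where $\mathcal A=\operatorname{diag}$ and $b$ is the vector of ones. The weighting gives either $\mathcal Q=U\circledast U$ or, with element-wise products, $\mathcal Q(X)=U\circ U\circ X$. Primal nondegeneracy in the sense of [1] is automatic here [17, Proposition 4.2]. Strict complementarity is not, so the theorem of [17] does not cover every instance.

For linear SDP, Alizadeh, Haeberly, and Overton [2] analyzed the conditioning of the Schur complement under strict complementarity and nondegeneracy. For general QSDP, Toh [16] studied the spectra of preconditioned augmented systems under nondegeneracy assumptions. Chiu and Zhang [7] obtained a well-conditioned reformulation for low-rank linear SDP under strict complementarity and an injectivity condition. Da Cruz Neto, Ferreira, and Monteiro [8] described central paths without strict complementarity when the degenerate blocks are $O(\sqrt\nu)$.

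The objects in our conditions come from perturbation theory. Critical cones, the curvature term in (8) below, and SRCQ are treated by Bonnans and Shapiro [6]. Han, Sun, and Zhang [12] related primal SRCQ to the dual second-order sufficient condition for QSDP; see also Ding, Sun, and Zhang [9]. For semismooth Newton methods, nonsingularity of the Newton matrices without strict complementarity is known; see Qi and Sun [15] and Feng, Ding, and Li [10]. Those results concern generalized Jacobians rather than interior-point matrices. We know of no earlier necessary and sufficient conditions for the conclusion of [17, Theorem 4.1], and no earlier bounds on the limiting spectrum in terms of $t$.

## 3 The central path and the Schur complement matrix

For an iterate $(X,y,S)$ with $X,S\succ0$, put

$$
\mu=X\bullet S/n,\qquad r_p=b-\mathcal A(X),\qquad R_d=C-S-\mathcal A^Ty+\mathcal Q(X).
$$

The Schur complement matrix is

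$$
M=\mathcal A\mathcal H^{-1}\mathcal A^T,\qquad \mathcal H=\mathcal Q+\mathcal W^{-1}. \tag{3}
$$

For the Nesterov-Todd (NT) scaling, $\mathcal W=W\circledast W$, where $W\succ0$ and $WSW=X$. For the HKM and dual HKM scalings, $\mathcal W$ is $X\circledast S^{-1}$ and $(S\circledast X^{-1})^{-1}$, respectively [17, Section 4].

For each $\nu>0$ there is a unique central point $(X_\nu,y_\nu,S_\nu)$, defined by $r_p=0$, $R_d=0$, and $X_\nu S_\nu=\nu I$; see [13] and [17, Section 4.1]. At this point all three scalings give $\mathcal W=\nu^{-1}X_\nu\circledast X_\nu$, and (3) is the matrix $M_\nu$.

If $X'$ is feasible for (1) and $(Z',y',S')$ is feasible for (2), direct substitution gives

$$
(X-X')\bullet(S-S')=\langle X-X',X-Z'\rangle_{\mathcal Q}+r_p^T(y-y')-R_d\bullet(X-X'). \tag{4}
$$

The first term on the right is at least $-\frac14\|X'-Z'\|_{\mathcal Q}^2$. Taking $X',S'\succ0$ shows that $X_\nu$ and $S_\nu$, and hence $y_\nu$, are bounded.

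A semialgebraic real function of $\nu$ has a limit, possibly infinite, as $\nu\downarrow0$ [5]. Thus the path converges to an optimal solution $(X_*,y_*,S_*)$, as in the linear case [11]. For the same reason $\kappa(M_\nu)$ has a limit in $[1,\infty]$, and the limits

$$
\ell_i=\lim_{\nu\downarrow0}\lambda_i(M_\nu)\in[0,\infty],\qquad i=1,\dots,m,
$$

exist. From (4) we also obtain

$$
X_*\bullet S_\nu+X_\nu\bullet S_*+\|X_\nu-X_*\|_{\mathcal Q}^2=n\nu. \tag{5}
$$

The same identity holds for any solution $(\bar X,\bar y,\bar S)$ of the optimality conditions. It yields $\bar X\preceq nX_\nu$ and $\bar S\preceq nS_\nu$, so $X_*$ and $S_*$ have the largest ranges among all such solutions.

For $h\in\mathbb R^m$ and $Z\in\mathcal S^n$, let

$$
\Gamma(h,Z)=\mathcal Q(Z)-\mathcal A^Th
$$

be the corresponding change in the dual slack. The next lemma is the usual variational formula for a parallel sum.

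**Lemma 3.1** *With $G=\Gamma(h,Z)$, we have*

$$
h^TM_\nu h=\min_Z\Phi_\nu(h,Z),\qquad \Phi_\nu(h,Z):=\|Z\|_{\mathcal Q}^2+\nu^{-1}\operatorname{Tr}(X_\nu GX_\nu G). \tag{6}
$$

*The minimum is attained in the range of $\mathcal Q$.*

**Proof.** The function $\Phi_\nu=\|Z\|^2_{\mathcal Q}+G\bullet\mathcal W(G)$ is convex in $Z$, with gradient $2\mathcal Q(Z+\mathcal WG)$. At $Z=\mathcal H^{-1}\mathcal A^Th$ we have $G=-\mathcal W^{-1}Z$. The gradient therefore vanishes, and the value is $Z\bullet\mathcal H(Z)=h^TM_\nu h$. Replacing $Z$ by $\Pi Z$ does not change the value. □

## 4 Conditioning of $M$: general $\mathcal Q$

### 4.1 The limiting spectrum

Choose an orthonormal basis in which

$$
X_*=\operatorname{Diag}(\Lambda,0,0),\qquad S_*=\operatorname{Diag}(0,0,\Sigma),\qquad \Lambda,\Sigma\succ0.
$$

Call the three index sets $B,T,N$, with sizes $r,t,s$, and put $J=B\cup T$. We say that $(h,Z)$ is *critical* if $G=\Gamma(h,Z)$ satisfies

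$$
G_{JJ}\succeq0,\qquad G_{BB}=0. \tag{7}
$$

The critical pairs form a convex cone. On all pairs, define the positive semidefinite quadratic form

$$
\theta(h,Z)=\|Z\|_{\mathcal Q}^2+2\|\Sigma^{-1/2}G_{NB}\Lambda^{1/2}\|_F^2. \tag{8}
$$

The two cones mentioned in the introduction are

$$
\begin{aligned}
\mathcal K&=\{h:\ (h,Z)\text{ is critical for some }Z\},\\
\mathcal K_0&=\{h:\ (\mathcal A^Th)X_*=0,\ (\mathcal A^Th)_{TT}\preceq0\}.
\end{aligned}
$$

They depend only on $\mathcal A$, $\mathcal Q$, and the ranges of $X_*$ and $S_*$. If $h\in\mathcal K_0$, then $(h,0)$ is critical and $\theta(h,0)=0$.

The cone $\mathcal K_0$ is the polar of

$$
\{\mathcal A(D):\ D_{TT}\succeq0,\ D_{TN}=0,\ D_{NN}=0\}.
$$

SRCQ requires this convex cone to be $\mathbb R^m$, so SRCQ is equivalent to $\mathcal K_0=\{0\}$. Note that $\mathcal K_0$ is a subspace if either SRCQ or strict complementarity holds.

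Since $h^TM_\nu h$ is even in $h$, we compare it with the symmetrized function

$$
\psi(h)=\inf\Big\{\tfrac12\theta(h_+,Z_+)+\tfrac12\theta(h_-,Z_-):\ (h_\pm,Z_\pm)\text{ critical},\ h_+-h_-=2h\Big\}. \tag{9}
$$

This function is convex. It is finite, and hence continuous, on $\operatorname{span}\mathcal K=\mathcal K-\mathcal K$, and it equals $+\infty$ elsewhere. It vanishes on $\operatorname{span}\mathcal K_0$. Its minimax values over subspaces $L\subseteq\mathbb R^m$ are

$$
\psi_i=\inf_{\dim L=i}\ \sup_{h\in L,\ \|h\|=1}\psi(h)\in[0,\infty].
$$

We next split $\Phi_\nu$ into $\theta$ and a remainder. Write $X=X_\nu$ and $S=S_\nu$ for brevity, and set

$$
Y=X_{JJ}^{1/2},\qquad E=X_{NJ}X_{JJ}^{-1}=-S_{NN}^{-1}S_{NJ},\qquad F_\nu=\nu^{-1/2}EY.
$$

The two expressions for $E$ agree because $(SX)_{NJ}=0$. As $\nu\downarrow0$, we have $E\to0$, $S_{NN}\to\Sigma$, and $Y\to Y_*=\operatorname{Diag}(\Lambda^{1/2},0)$. Block elimination in $S=\nu X^{-1}$ gives

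$$
X=\begin{bmatrix}I&0\\E&I\end{bmatrix}\begin{bmatrix}X_{JJ}&0\\0&\nu S_{NN}^{-1}\end{bmatrix}\begin{bmatrix}I&E^T\\0&I\end{bmatrix},\qquad
S_{JJ}=\nu X_{JJ}^{-1}+S_{JN}S_{NN}^{-1}S_{NJ}. \tag{10}
$$

For $G\in\mathcal S^n$, define

$$
\widetilde G=G_{JJ}+G_{JN}E+E^TG_{NJ}+E^TG_{NN}E,\qquad \Omega_\nu(G)=\nu^{-1/2}Y\widetilde GY.
$$

By (10),

$$
\begin{aligned}
\nu^{-1}\operatorname{Tr}(XGXG)={}&\|\Omega_\nu(G)\|_F^2+2\|S_{NN}^{-1/2}(G_{NJ}+G_{NN}E)Y\|_F^2\\
&+\nu\|S_{NN}^{-1/2}G_{NN}S_{NN}^{-1/2}\|_F^2 .
\end{aligned}
$$

Hence, uniformly for $(h,Z)$ in bounded sets,

$$
\Phi_\nu(h,Z)=\theta(h,Z)+\|\Omega_\nu(\Gamma(h,Z))\|_F^2+o(1). \tag{11}
$$

The remainder will be controlled through the rescaled deviations

$$
\hat h_\nu=\frac{y_\nu-y_*}{\sqrt\nu},\qquad \hat Z_\nu=\frac{\Pi(X_\nu-X_*)}{\sqrt\nu},\qquad \hat G_\nu=\Gamma(\hat h_\nu,\hat Z_\nu)=\frac{S_\nu-S_*}{\sqrt\nu}.
$$

We do not assume that $\hat h_\nu$ or $\hat G_\nu$ is bounded.

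**Lemma 4.1** *We have $(\hat G_\nu)_{BB}\to0$, $(\hat G_\nu)_{JJ}\succeq\sqrt\nu\,X_{JJ}^{-1}$, and*

$$
\limsup_{\nu\downarrow0}\Big(\|\hat Z_\nu\|_{\mathcal Q}^2+\|\Sigma^{1/2}F_\nu\|_F^2+\|\Sigma^{-1/2}(\hat G_\nu)_{NB}\Lambda^{1/2}\|_F^2\Big)\le t. \tag{12}
$$

**Proof.** By (5), $\Lambda\bullet S_{BB}\le n\nu$, which gives the first assertion. The second follows from (10). Using (10) and $(X_{JJ}^{-1})_{BB}\succeq X_{BB}^{-1}$, we find

$$
\begin{aligned}
\nu^{-1}X\bullet S_*&=\Sigma\bullet S_{NN}^{-1}+\|\Sigma^{1/2}F_\nu\|_F^2,\\
\nu^{-1}X_*\bullet S&\ge\Lambda\bullet X_{BB}^{-1}+\|S_{NN}^{-1/2}(\hat G_\nu)_{NB}\Lambda^{1/2}\|_F^2 .
\end{aligned}
$$

The first terms on the right tend to $s$ and $r$, respectively. Substituting into (5), and using $n-r-s=t$ and $S_{NN}\to\Sigma$, gives (12). □

**Lemma 4.2** *Suppose $\mathcal K_0$ is a subspace. Then adding an element of $\mathcal K_0$ to $h$ does not change the $JJ$ and $NB$ blocks of $G=\Gamma(h,Z)$. Moreover, there is a constant $c$ such that, whenever $G_{JJ}\succeq0$,*

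$$
\operatorname{dist}(h,\mathcal K_0)\le c\big(\|Z\|_{\mathcal Q}+\|G_{BB}\|_F+\|G_{NB}\|_F\big). \tag{13}
$$

**Proof.** If both $k$ and $-k$ lie in $\mathcal K_0$, then the $TT$ block and the $B$ columns of $\mathcal A^Tk$ vanish. This proves the first assertion, and lets us assume $h\perp\mathcal K_0$ in the second.

If (13) fails, there are pairs $(h_k,Z_k)$ with $h_k\perp\mathcal K_0$, $\|h_k\|=1$, and $(G_k)_{JJ}\succeq0$, for which the sum in parentheses tends to zero. Then $\mathcal Q(Z_k)\to0$. For a limit point $h$ of $h_k$, the matrix $G=-\mathcal A^Th$ satisfies $G_{JJ}\succeq0$, $G_{BB}=0$, and $G_{NB}=0$. Semidefiniteness forces $G_{TB}=0$. So the unit vector $h$ lies in both $\mathcal K_0$ and $\mathcal K_0^\perp$, a contradiction. □

We can now state the main result.

**Theorem 4.1** *Suppose $\mathcal A$ is surjective and (1) and (2) are strictly feasible.*

*(a) For every $h\in\mathbb R^m$ and every $i$,*

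$$
\limsup_{\nu\downarrow0}h^TM_\nu h\le(1+8t)\,\psi(h),\qquad \ell_i\le(1+8t)\,\psi_i .
$$

*(b) If $\mathcal K_0$ is a subspace, then for all sequences $\nu_k\downarrow0$ and $h_k\to h$, and every $i$,*

$$
\liminf_{k\to\infty}h_k^TM_{\nu_k}h_k\ge\frac{\psi(h)}{\max\{1,2t\}},\qquad \ell_i\ge\frac{\psi_i}{\max\{1,2t\}} .
$$

*(c) If $\mathcal K_0$ is a subspace, then exactly $\dim\mathcal K_0$ eigenvalues of $M_\nu$ tend to zero, and exactly $m-\dim\operatorname{span}\mathcal K$ tend to infinity. The others have finite positive limits.*

**Proof.** (a) Let $(h,Z)$ be critical. Put $G=\Gamma(h,Z)$ and $V=\Sigma^{-1/2}G_{NJ}Y_*$, so that $\theta(h,Z)=\|Z\|_{\mathcal Q}^2+2\|V\|_F^2$. Since $F_\nu$ is bounded by (12), we have $\Omega_\nu(G)=P_\nu+R_\nu+o(1)$, where

$$
P_\nu=\nu^{-1/2}YG_{JJ}Y\succeq0,\qquad R_\nu=V^T\Sigma^{1/2}F_\nu+F_\nu^T\Sigma^{1/2}V.
$$

Both $|\operatorname{Tr}R_\nu|$ and $\|R_\nu\|_F$ are at most $2\|V\|_F\|\Sigma^{1/2}F_\nu\|_F$.

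Because $G\bullet X_*=0$ and $\mathcal A(X-X_*)=0$, we have $G\bullet X=\langle Z,X-X_*\rangle_{\mathcal Q}$. Thus (10) gives

$$
\operatorname{Tr}\Omega_\nu(G)=\nu^{-1/2}\big(G\bullet X-\nu\,G_{NN}\bullet S_{NN}^{-1}\big)=\langle Z,\hat Z_\nu\rangle_{\mathcal Q}+o(1).
$$

As $P_\nu$ is positive semidefinite,

$$
\|P_\nu\|_F\le\operatorname{Tr}P_\nu=\operatorname{Tr}\Omega_\nu(G)-\operatorname{Tr}R_\nu+o(1).
$$

It follows that

$$
\|\Omega_\nu(G)\|_F\le\|Z\|_{\mathcal Q}\|\hat Z_\nu\|_{\mathcal Q}+4\|V\|_F\|\Sigma^{1/2}F_\nu\|_F+o(1).
$$

By the Cauchy-Schwarz inequality and (12),

$$
\limsup\|\Omega_\nu(G)\|_F^2\le\theta(h,Z)\limsup\big(\|\hat Z_\nu\|_{\mathcal Q}^2+8\|\Sigma^{1/2}F_\nu\|_F^2\big)\le8t\,\theta(h,Z).
$$

Now (6) and (11) yield $\limsup h^TM_\nu h\le(1+8t)\theta(h,Z)$ for every critical pair.

For a general $h$ with $\psi(h)<\infty$, apply this bound to the two pairs in (9), use

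$$
h^TM_\nu h\le\tfrac12h_+^TM_\nu h_++\tfrac12h_-^TM_\nu h_-,
$$

and take the infimum. This proves the first inequality.

Next let $L\subseteq\operatorname{span}\mathcal K$ have dimension $i$. The quadratic forms of $M_\nu$ restricted to $L$ are positive semidefinite and pointwise bounded. A subsequence therefore converges, uniformly on the unit sphere of $L$, to a form that is at most $(1+8t)\psi$. The Courant-Fischer theorem gives $\ell_i\le(1+8t)\psi_i$. If no such $L$ exists, then $\psi_i=\infty$ and there is nothing to prove.

(b) We may assume that $h_k^TM_{\nu_k}h_k\to a<\infty$, and we pass to subsequences freely. Let $Z_k$ attain the minimum in (6) within the range of $\mathcal Q$. These matrices are bounded, so we may assume $Z_k\to Z$ and $G_k=\Gamma(h_k,Z_k)\to G=\Gamma(h,Z)$. By (11), the numbers $\omega_k=\|\Omega_{\nu_k}(G_k)\|_F$ converge to some $\omega$, and

$$
a=\theta(h,Z)+\omega^2 . \tag{14}
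$$

Since $\widetilde G_k=\sqrt{\nu_k}\,Y^{-1}\Omega_{\nu_k}(G_k)Y^{-1}$, Lemma 4.1 gives

$$
\pm\widetilde G_k\preceq\omega_k\sqrt{\nu_k}\,X_{JJ}^{-1}\preceq\omega_k(\hat G_{\nu_k})_{JJ}. \tag{15}
$$

Also $\widetilde G_k\to G_{JJ}$, because $E\to0$.

By Lemmas 4.1 and 4.2, both $\hat Z_\nu$ and the component of $\hat h_\nu$ orthogonal to $\mathcal K_0$ are bounded. Let $\hat Z$ and $\hat h$ be their limits along a subsequence, and put $\hat G=\Gamma(\hat h,\hat Z)$. By the first assertion of Lemma 4.2, the $JJ$ and $NB$ blocks of $\hat G_{\nu_k}$ converge to those of $\hat G$. Lemma 4.1 then shows that

$$
\hat G_{BB}=0,\qquad\theta(\hat h,\hat Z)\le2t.
$$

Passing to the limit in (15) gives $\omega\hat G_{JJ}\pm G_{JJ}\succeq0$. In particular $G_{BB}=0$, so both pairs $\omega(\hat h,\hat Z)\pm(h,Z)$ are critical. Use them in (9). By the parallelogram law and (14),

$$
\psi(h)\le\omega^2\theta(\hat h,\hat Z)+\theta(h,Z)\le\max\{1,2t\}\,a .
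$$

This proves the first inequality.

For the second, choose orthonormal eigenvectors for the $i$ smallest eigenvalues of $M_{\nu_k}$. Along a subsequence they converge to an orthonormal basis of a subspace $L$. Each unit vector $h\in L$ is a limit of unit vectors $h_k$ with $h_k^TM_{\nu_k}h_k\le\lambda_i(M_{\nu_k})$. Hence $\psi_i\le\max\{1,2t\}\,\ell_i$.

(c) We have $\psi_i<\infty$ exactly when $i\le\dim\operatorname{span}\mathcal K$, and $\psi_i=0$ for $i\le\dim\mathcal K_0$. Applying (13) to the two pairs in (9) gives $\psi(h)\ge c'\operatorname{dist}(h,\mathcal K_0)^2$ for some $c'>0$. A subspace of dimension $i>\dim\mathcal K_0$ contains a unit vector orthogonal to $\mathcal K_0$, so $\psi_i\ge c'$ for such $i$. Now apply (a) and (b). □

For $t=0$ the theorem gives the exact limits $h^TM_\nu h\to\psi(h)$ and $\ell_i=\psi_i$, with no nondegeneracy or definiteness assumption.

### 4.2 Necessary and sufficient conditions

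**Theorem 4.2** *Suppose $\mathcal A$ is surjective and (1) and (2) are strictly feasible.*

*(a) $\|M_\nu\|$ is bounded if $\operatorname{span}\mathcal K=\mathbb R^m$. The converse holds when $\mathcal K_0$ is a subspace.*

*(b) $\|M_\nu^{-1}\|$ is bounded if and only if $\mathcal K_0=\{0\}$.*

*(c) Both norms are bounded if and only if*

$$
\mathcal K_0=\{0\}\quad\text{and}\quad\operatorname{span}\mathcal K=\mathbb R^m. \tag{16}
$$

*In this case $M_\nu$ converges to a positive definite matrix.*

**Proof.** Part (a) follows from parts (a) and (c) of Theorem 4.1. If $\mathcal K_0=\{0\}$, then $\ell_1>0$ by Theorem 4.1(c). If $\mathcal K_0\ne\{0\}$, then $\psi_1=0$, and so $\ell_1=0$ by Theorem 4.1(a). This proves (b). Since $\{0\}$ is a subspace, (a) and (b) give the equivalence in (c). The entries of $M_\nu$ are then bounded and semialgebraic, so they converge. □

**Corollary 4.1** *Condition (16) implies that $\kappa(M_\nu)$ is bounded. If $b\ne0$ and $\mathcal K\ne\{0\}$, it is also necessary. In particular, if $\mathcal Q$ is positive definite and $b\neq0$, then $\kappa(M_\nu)$ is bounded if and only if SRCQ holds.*

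**Proof.** Sufficiency is immediate. For necessity, note that

$$
\|b\|^4=(X_\nu\bullet\mathcal A^Tb)^2\le\big(X_\nu\bullet\mathcal H(X_\nu)\big)\,b^TM_\nu b=\big(\|X_\nu\|_{\mathcal Q}^2+n\nu\big)\,b^TM_\nu b .
$$

Thus $b\ne0$ implies $\ell_m>0$. By Theorem 4.1(a), $\mathcal K\ne\{0\}$ implies $\ell_1<\infty$. A bounded condition number then forces $\ell_1>0$ and $\ell_m<\infty$, which is (16). If $\mathcal Q$ is positive definite, then $\Gamma(h,Z)=0$ is solvable for every $h$, so $\mathcal K=\mathbb R^m$. □

**Remark 4.1** (a) Primal nondegeneracy says that $(\mathcal A^Th)X_*=0$ only for $h=0$, so it implies $\mathcal K_0=\{0\}$. If $\mathcal Q$ is positive definite on the matrices supported in the $JJ$ block, then $Z\mapsto\mathcal Q(Z)_{JJ}$ is onto and $\mathcal K=\mathbb R^m$. For $t=0$ this requires definiteness only on the $BB$ block, whereas [17] requires it on all matrices with zero $NN$ block. So Theorem 4.2 contains both boundedness assertions of [17, Theorem 4.1].

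(b) The two exclusions in Corollary 4.1 are needed, because all eigenvalues can vanish or diverge together. Let $\mathcal Q=0$. If $C=I$, $b=0$, and $\mathcal A(I)=0$, then $M_\nu=\nu\mathcal A\mathcal A^T$. If $C=0$, $\mathcal A=\operatorname{diag}$, and $b$ is the vector of ones, then $\mathcal K=\{0\}$ and $M_\nu=I/\nu$. Proposition 4.3 below gives a criterion that covers these cases too.

For correlation matrix problems, no assumption on the solution remains.

**Proposition 4.1** *Let $\mathcal A=\operatorname{diag}$ and $b>0$. Suppose that $\mathcal Q$ is positive definite, or that $\mathcal Q(X)=U\circ U\circ X$ where $U\in\mathcal S^n$ has no zero diagonal entry. Then, for every $C$, the matrix $M_\nu$ converges to a positive definite limit.*

**Proof.** The matrix $\operatorname{Diag}(b)$ is strictly feasible for (1). Taking $Z=0$ and all $y_i$ sufficiently negative gives a strictly feasible point of (2). The diagonal of the equation $\operatorname{Diag}(h)X_*=0$ reads $h_ib_i=0$, so $\mathcal K_0=\{0\}$, as in [17, Proposition 4.2]. The range of $\mathcal Q$ contains all diagonal matrices, so $\mathcal K=\mathbb R^m$. □

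### 4.3 Iterates off the central path

Fix $\gamma\in(0,1]$ and $\beta\ge0$, and consider the infeasible wide neighborhood

$$
\mathcal N=\{(X,y,S):\ X,S\succ0,\ \lambda_1(XS)\ge\gamma\mu,\ \|r_p\|+\|R_d\|_F\le\beta\mu\}.
$$

**Proposition 4.2** *There are $c,\mu_0>0$, depending on the data and on $\beta,\gamma$, such that every iterate in $\mathcal N$ with $\mu\le\mu_0$ satisfies*

$$
c^{-1}M_\mu\preceq M\preceq cM_\mu
$$

*for the NT, HKM, and dual HKM scalings. Consequently, the boundedness statements of Theorem 4.2 and Corollary 4.1 hold, in both directions, along every sequence in $\mathcal N$ with $\mu\to0$.*

**Proof.** Let $\mu\le1$. As $\mathcal A^T$ is injective, the definition of $R_d$ gives $\|y\|=O(1+\|X\|+\|S\|)$. Applying (4) with fixed strictly feasible points yields

$$
X\bullet S'+X'\bullet S\le O(1)+O(\mu)(\|X\|+\|S\|).
$$

Hence the iterates with small $\mu$ are uniformly bounded.

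Now apply (4) with $X'=Z'=X_\mu$, $y'=y_\mu$, and $S'=S_\mu$. This gives $X\bullet S_\mu+X_\mu\bullet S\le c_1\mu$ for a constant $c_1$. Since $S_\mu=\mu X_\mu^{-1}$, we get $X\preceq c_1X_\mu$ and $S\preceq c_1S_\mu$. Therefore

$$
X\succeq\gamma\mu S^{-1}\succeq(\gamma/c_1)X_\mu,\qquad S\succeq\gamma\mu X^{-1}\succeq(\gamma/c_1)S_\mu .
$$

The matrix $W$ is the geometric mean of $X$ and $S^{-1}$, and the geometric mean is monotone in each argument [3]. The product $\circledast$ is also monotone in each positive semidefinite argument. So each of the three operators $\mathcal W$ lies between constant positive multiples of $\mu^{-1}X_\mu\circledast X_\mu$. By (3), this comparison passes to $M$. The last assertion follows because $\lambda_i(M_\nu)$ and $\kappa(M_\nu)$ have limits. □

### 4.4 Level sets and sharpness

Let $\mathcal L(\epsilon)$ be the set of $y$ that belong to a feasible point of (2) whose objective value is within $\epsilon$ of the optimum. The next result adapts to $M_\nu$ the classical rounding property of Dikin ellipsoids [14]. Xiong and Freund [18] use that property in a related way for linear conic problems.

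**Proposition 4.3** *Let $\mathcal E_\nu=\{h:h^TM_\nu h\le\nu\}$. For every $\nu>0$,*

$$
y_\nu+\mathcal E_\nu\subseteq\mathcal L(2n\nu)\subseteq y_\nu+3n\,\mathcal E_\nu . \tag{17}
$$

*Hence $\kappa(M_\nu)^{1/2}$ is within a factor $3n$ of the ratio of the diameter of $\mathcal L(2n\nu)$ to its least width. In particular, $\kappa(M_\nu)$ is bounded if and only if this ratio is.*

**Proof.** The objective value of $X_\nu$ exceeds the optimum by an amount in $[0,n\nu]$. The duality gap between $X_\nu$ and a dual feasible point $(Z,y,S)$ is $X_\nu\bullet S+\frac12\|Z-X_\nu\|_{\mathcal Q}^2$.

Let $h\in\mathcal E_\nu$, take $Z$ and $G$ attaining (6), and put $\alpha=\|S_\nu^{-1/2}GS_\nu^{-1/2}\|_F$. Then $\|Z\|_{\mathcal Q}^2+\nu\alpha^2\le\nu$. So $\alpha\le1$, and $(X_\nu+Z,y_\nu+h,S_\nu+G)$ is dual feasible. Its gap is at most

$$
\nu\big(n+\sqrt n\,\alpha+\tfrac12(1-\alpha^2)\big)\le(n+\sqrt n)\nu\le2n\nu.
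$$

Conversely, let $(Z,y,S)$ be dual feasible and within $2n\nu$ of the optimum. Put $\bar S=S_\nu^{-1/2}SS_\nu^{-1/2}$ and $\tau=\operatorname{Tr}\bar S$. Then $\nu\tau+\frac12\|Z-X_\nu\|_{\mathcal Q}^2\le3n\nu$, so $0\le\tau\le3n$. For $h=y-y_\nu$, formula (6) gives

$$
\nu^{-1}h^TM_\nu h\le\nu^{-1}\|Z-X_\nu\|_{\mathcal Q}^2+\|\bar S-I\|_F^2\le7n-4\tau+\tau^2\le9n^2 .
$$

This proves (17). The rest follows because $\mathcal E_\nu$ has semiaxes $\sqrt{\nu/\lambda_i(M_\nu)}$. □

**Example 4.1** Both factors in Theorem 4.1 must grow linearly with $t$. Let $\mathcal Q(X)=\operatorname{Tr}(X)I$ and $C=0$, with the single constraint $A\bullet X=0$, where $A\neq0$ and $\operatorname{Tr}A=0$. Then

$$
X_\nu=\sqrt{\nu/n}\,I,\qquad y_\nu=0,\qquad S_\nu=\sqrt{n\nu}\,I,\qquad M_\nu=\|A\|_F^2/n,\qquad t=n.
$$

With $w=\operatorname{Tr}Z$, a pair is critical when $wI-hA\succeq0$, and $\theta=w^2$. Since $A$ is indefinite, $\mathcal K_0=\{0\}$.

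- For $A=\operatorname{Diag}(1,-1,0,\dots,0)$, we have $\psi(1)=1$ and $M_\nu=2/t$.
- For $A=\operatorname{Diag}(n-1,-1,\dots,-1)$, the choice $h_+=0$, $h_-=-2$ gives $\psi(1)\le2$, while $M_\nu=t-1$.

In these problems $M_\nu$ is a positive constant, although strict complementarity and primal nondegeneracy both fail.

**Example 4.2** The subspace hypothesis cannot be removed from Theorem 4.1(b),(c) or from the converse in Theorem 4.2(a). Define $C_0\in\mathcal S^7$, $\mathcal A$, and $\mathcal R:\mathcal S^7\to\mathbb R^3$ by

$$
C_0-\mathcal A^Ty+\mathcal R^Tw=\operatorname{Diag}\left(w_1,\begin{bmatrix}w_1&w_2\\w_2&w_3\end{bmatrix},\begin{bmatrix}1&y_1\\y_1&w_3\end{bmatrix},\begin{bmatrix}y_1&y_2\\y_2&w_2\end{bmatrix}\right). \tag{18}
$$

Put $\mathcal Q=\mathcal R^T\mathcal R$, $C=C_0-\mathcal Q(e_1e_1^T)$, and $b=0$. The map $\mathcal R$ is onto. With $w=\mathcal R(Z-e_1e_1^T)$, problem (2) amounts to minimizing $w_1+\frac12\|w\|^2$ while keeping (18) positive semidefinite. The point $w=(1,1,2)$, $y=(1,0)$ is strictly feasible for (2), and $I-\frac12(e_4e_5^T+e_5e_4^T)$ is strictly feasible for (1).

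Dual optimality forces $w=0$ and $y=0$, so $S_*=e_4e_4^T$. The triple $(e_1e_1^T,0,S_*)$ satisfies the optimality conditions, so $e_1$ lies in the range of $X_*$. For a critical pair with $w=\mathcal R(Z)$, condition (7) gives in turn $w_1=0$, $w_2=0$, and $h_2=0$. Thus $\operatorname{span}\mathcal K\ne\mathbb R^2$.

On the other hand, for $\nu\le1$ the choice $w=(\nu,\nu^{3/4},\nu^{1/2})$ shows that $\mathcal L(2n\nu)$ contains the rectangle

$$
[\tfrac14\nu^{1/4},\ \nu^{1/4}]\times[-\tfrac12\sqrt\nu,\ \tfrac12\sqrt\nu].
$$

Its least width is at least $\frac34\sqrt\nu$, so $\|M_\nu\|$ is bounded by (17).

## 5 A preconditioner for $M$ when $\mathcal Q=U\circledast U$

When (16) fails, $M$ can become arbitrarily ill-conditioned. We now show that preconditioning removes this difficulty when $\mathcal Q=U\circledast U$ with $U\succeq0$ and the NT scaling is used.

Write $W=R^TR$, take an eigenvalue decomposition $RUR^T=ODO^T$ with $D=\operatorname{Diag}(d)$, and put $P=R^TO$. By [17, Lemma 5.1],

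$$
M=\mathcal A(P\circledast P)(\mathcal I+D\circledast D)^{-1}(P\circledast P)^T\mathcal A^T, \tag{19}
$$

where the middle operator multiplies entry $(i,j)$ by $1/(1+d_id_j)$. In [17, Section 5.1], $M$ is approximated by a combination of $q$ matrices $\mathcal A(V_k\circledast V_k)\mathcal A^T$, a form that allows sparsity in $\mathcal A$ to be exploited. The error bound there is absolute, and the approximation may be indefinite.

We keep that form and change the factors. The scalar construction is a version of the standard rational approximation of Cauchy matrices with geometrically spaced shifts; see Beckermann and Townsend [4] for this circle of ideas. For an integer $q\ge1$, set

$$
\Delta=\max\{1,d_1,\dots,d_n\},\qquad x_i=\max\{d_i,1/\Delta\},\qquad\rho=\Delta^{1/q},\qquad a_k=\rho^{2k-1-q},
$$

$$
\pi_k(x)=\prod_{l=1}^k\frac{x-a_l}{1+a_lx},\qquad \phi_k(x)=\frac{\sqrt{1+a_k^2}}{1+a_kx}\,\pi_{k-1}(x),\qquad k=1,\dots,q,
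$$

with $\pi_0=1$. Our preconditioner is

$$
\widehat M=\sum_{k=1}^q(-1)^{k-1}\mathcal A(V_k\circledast V_k)\mathcal A^T,\qquad V_k=P\operatorname{Diag}\big(\phi_k(x_1),\dots,\phi_k(x_n)\big)P^T. \tag{20}
$$

**Theorem 5.1** *For all $X,S\succ0$, $U\succeq0$, and $q\ge1$, the matrix $\widehat M$ is positive definite and*

$$
\kappa\big(\widehat M^{-1/2}M\widehat M^{-1/2}\big)\le\Delta^{1/q}+\Delta^{-1/q}.
$$

*The bound is below $3.1$ when $q\ge\ln\Delta$. For iterates in $\mathcal N$ with $\mu\to0$, it suffices to take $q=\frac12\ln(1/\mu)+O(1)$.*

**Proof.** From $(1+ax)(1+az)+(x-a)(z-a)=(1+a^2)(1+xz)$ we get

$$
(1+xz)\phi_k(x)\phi_k(z)=\pi_{k-1}(x)\pi_{k-1}(z)+\pi_k(x)\pi_k(z).
$$

The alternating sum telescopes, so

$$
\sum_{k=1}^q(-1)^{k-1}\phi_k(x)\phi_k(z)=\frac{1-(-1)^q\pi_q(x)\pi_q(z)}{1+xz}. \tag{21}
$$

Since $a_{q+1-k}=1/a_k$, we have $\pi_q(x)=\prod_k(x-a_k)/(x+a_k)$. For $x>0$ each factor has modulus at most one. Every $x\in[1/\Delta,\Delta]$ is within a factor $\rho$ of some $a_k$. On this interval, therefore,

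$$
|\pi_q(x)|\le\delta:=\frac{\rho-1}{\rho+1}.
$$

If $x_i\ne d_i$ or $x_j\ne d_j$, then $x_ix_j\le1$. So in all cases

$$
\tfrac12\le\frac{1+d_id_j}{1+x_ix_j}\le1.
$$

The matrix $\widehat M$ is obtained from (19) by replacing the multiplier $1/(1+d_id_j)$ with the value of (21) at $(x_i,x_j)$. Hence

$$
\tfrac12(1-\delta^2)M\preceq\widehat M\preceq(1+\delta^2)M .
$$

The ratio of the two constants is $\rho+1/\rho$, which is at most $e+1/e<3.1$ when $q\ge\ln\Delta$. Finally $d_i\le\|U\|\|W\|$, and the proof of Proposition 4.2 shows that $\|W\|=O(\mu^{-1/2})$ in $\mathcal N$. □

## 6 Conclusions and future research

For strictly feasible QSDPs with independent constraints, condition (16) characterizes boundedness of the Schur complement matrix together with its inverse, both on the central path and in a wide neighborhood of it. When $\mathcal K_0$ is a subspace, failure of strict complementarity changes our estimates of the limiting spectrum only by factors linear in $t$.

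Two questions remain. First, when $\mathcal K_0$ is not a subspace, $M_\nu^{-1}$ is unbounded, and Proposition 4.3 decides whether $M_\nu$ itself is bounded. We have no equivalent test stated at the limit point for that case. Second, Theorem 5.1 is a result in exact arithmetic, and we have not tested it numerically. Since the sum in (20) alternates, its behavior under rounding for very small $\mu$ deserves study.
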